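# A Short Proof of Model Selection Consistency of Lasso for High-Dimensional Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Meng, Obuchi and Kabashima that Lasso, without post-thresholding, recovers an Ising model on a random regular (RR) graph throughout the paramagnetic phase. The proof uses no matrices. Conditional means of spins are linear, and the optimality conditions of Lasso together with Hoeffding's inequality do the rest. We keep the original constants in the hypotheses, allow a larger regularization parameter, and drop the hypothesis $n\ge Ld^3\log p$. The original argument computes correlations as though the RR graph were a tree. Two further lemmas remove this approximation and establish the theorem for almost all regular graphs in the high-dimensional regime.

## 1 Introduction

The zero-field Ising model on a graph $G=(V,E)$ with $p$ nodes is the distribution

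$$\mathbb P(x)\propto\exp\Big\{\sum_{\{r,v\}\in E}\theta^*_{rv}x_rx_v\Big\},\qquad x\in\{-1,+1\}^V. \tag{1}$$

Ising model selection asks for the edges and their signs, given $n$ independent samples. One simple method regresses each spin on the others by Lasso (Tibshirani, 1996). This regression is mis-specified, since the conditional mean of a spin given all the others is a hyperbolic tangent. Nevertheless, the main theorem of Meng, Obuchi and Kabashima (2023, Theorem 1), henceforth MOK, says that it succeeds in the regime $n\ll p$ on RR graphs of degree $d$ with uniform coupling $\theta_0$, whenever $(d-1)\tanh\theta_0<1$.

Their proof first identifies the population least-squares solution from the Bethe free energy. It then computes and inverts a covariance block to check a dependency condition and an incoherence condition. Both conditions are transferred to the sample by matrix concentration lemmas of Ravikumar et al. (2010). A gradient bound and an $\ell_2$ error bound complete the argument.

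We avoid these steps by never locating the Lasso solution. To decide whether a node $u$ is selected, we fit Lasso on the true neighbors other than $u$ and correlate the residual with $X_u$. Conditionally on the data used in the fit, this correlation is a sum of independent bounded variables. The optimality conditions control its mean.

### 1.1 Our Contributions

(a) We prove that Lasso is consistent whenever certain conditional means are nearly linear (Proposition 1). On a tree they are exactly linear. Hence Lemma 1 and Section 4 replace the whole argument of MOK, including the lemmas it imports. (Theorem 1(a))

(b) We verify near-linearity on actual RR graphs, which have cycles. This step has no counterpart in MOK. (Theorem 1(b))

(c) As a by-product, we obtain MOK's second theorem, on non-uniform couplings, for forests with $d^2\log p$ samples in place of $d^3\log p$. (Theorem 2)

We do not revisit MOK's separate results on post-thresholding.

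### 1.2 Related Works

The theorem was predicted with the replica method by Meng et al. (2021). We know of no proof other than that of MOK. Bento and Montanari (2011) analyzed $\ell_1$-regularized logistic regression on RR graphs. Loh and Wainwright (2013) showed that binary tree models have graph-structured inverse covariance matrices, and derived regression methods from this fact.

The closest precedent for our method is the Gaussian analysis of Meinshausen and Bühlmann (2006). They split a candidate variable into its regression on the neighbors and an independent remainder. They also observed that on a tree this regression involves just one neighbor. We use the same split, noting that the remainder only needs to be conditionally centered. Our test for excluding a node is the primal-dual witness of Wainwright (2009). Leave-one-out Lasso fits are also standard; see, e.g., Celentano et al. (2020).

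Regarding cycles, Wermuth and Marchetti (2017) showed that linear relations between zero-field spins persist on cycles and on certain graphs glued from them. Our formula (12), without its error term, is their equation (8). Montanari and Rizzo (2005) describe loop corrections through the correlations that remain after deleting a node. Anandkumar et al. (2010) use path bounds on correlations to learn sparse random graphs. Lemmas 2 and 3 draw on these ideas.

### 1.3 Notations

When a node $r$ is fixed, $S$ denotes its neighborhood. For $T\subseteq V$ we write $X_T=(X_v)_{v\in T}$. A function of the spins is identified with its vector of $n$ sample values, and

$$\langle f,g\rangle=\frac1n\sum_{i=1}^nf(x^{(i)})g(x^{(i)}),\qquad \|f\|^2=\langle f,f\rangle .$$

For a uniform coupling $\theta_0$ we put

$$t=\tanh\theta_0,\qquad q=\frac{1-t}{1+t}=e^{-2\theta_0},\qquad \gamma=1-\tanh^2(d\theta_0).$$

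The letter $K$ and the symbol $O(\cdot)$ stand for constants depending only on $d$ and $\theta_0$.

## 2 Problem Setup

Let $x^{(1)},\dots,x^{(n)}$ be independent samples from (1), where $p\ge2$ and all degrees are at most $d$. For each node $r$, Lasso with parameter $\lambda>0$ minimizes

$$\Phi(b)=\frac12\Big\|X_r-\sum_{u\ne r}b_uX_u\Big\|^2+\lambda\|b\|_1. \tag{2}$$

**Definition 1** (signed edge recovery). We write $\hat E_n=E^*$ if, for every $r$, every minimizer $b$ of (2) has $\operatorname{sign}b_u=\operatorname{sign}\theta^*_{ru}$ for all $u\neq r$. Here $\theta^*_{ru}=0$ for non-edges.

An RR graph is a uniformly random simple $d$-regular graph on $V$. Except where arbitrary couplings are explicitly allowed, we assume that $d\ge3$, that all couplings equal $\theta_0>0$, and that the model is paramagnetic: $(d-1)t<1$.

Then $t<1/2$ and $q>1/3$. Since $m\operatorname{artanh}(1/m)$ decreases in $m$, we also have

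$$(d-1)\theta_0\le\log3,\qquad 1-\tanh(d\theta_0)=\frac{2q}{q+e^{2(d-1)\theta_0}}\ge\frac q5. \tag{3}$$

## 3 Main results

### 3.1 Preliminary Results

For a fixed node $r$ and any $u\ne r$, define

$$f_u=\mathbb E[X_u\mid X_r,X_{S\setminus u}].$$

We need these functions to be nearly linear.

**Condition $\mathrm L(\eta,M)$:** *linearity condition.* For every node $r$ the following hold.

(L1) For each $u\notin S\cup\{r\}$ there is $a^u\in\mathbb R^S$ with

$$|f_u-a^u\cdot X_S|\le\eta,\qquad\|a^u\|_1\le\tanh(d\theta_0)+\eta .$$

At most $M$ of these nodes, called *exceptional*, have $\|a^u\|_1>1/2$.

(L2) For each $v\in S$ there are $a_0\ge4t/5$ and $a^v\in\mathbb R^{S\setminus v}$ with

$$|f_v-a_0X_r-a^v\cdot X_{S\setminus v}|\le\eta,\qquad\|a^v\|_1\le2/5 .$$

**Lemma 1.** *Every forest satisfies $\mathrm L(0,0)$.*

*Proof.* On a forest the products $X_yX_z$ along edges are independent, have mean $t$, and are independent of $X_r$. Hence $f_v=tX_r$ for $v\in S$. If the path from $r$ to $u\notin S$ passes through $v\in S$, then $f_u=t^{\operatorname{dist}(u,v)}X_v$. If there is no path, then $f_u=0$. ∎

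One cycle through $r$ does not destroy linearity, because every odd function of two spins is linear. We therefore measure only the remaining cycles. Let $\delta_r$ be the sum of $t^{|C|}$ over all cycles $C$ through $r$ except one shortest cycle, and put $\delta(G)=\max_r\delta_r$.

**Lemma 2.** *Every $d$-regular graph satisfies $\mathrm L(K\delta(G),K)$.*

*Proof.* See Appendix A.

**Lemma 3.** *For an RR graph, $\mathbb E\,\delta(G)^2\le K/p$.*

*Proof.* See Appendix B.

### 3.2 Lasso without Post-thresholding

**Theorem 1** (RR graphs and trees). *Let $d\ge3$ and $(d-1)\tanh\theta_0<1$, and suppose that*

$$0<\lambda\le\frac25\,t\gamma,\qquad n\ge\frac{64(1+t)^2}{(1-t)^2\lambda^2}\log p. \tag{4}$$

*Then, with the absolute constant $c=10^{-5}$,*

$$\mathbb P(\hat E_n=E^*)\ge1-2\exp(-c\lambda^2n) \tag{5}$$

*holds for*

*(a) every forest of maximum degree at most $d$;*

*(b) every $d$-regular graph on $p$ nodes, apart from a fraction at most $K/(p\lambda^2)\le Kn/(p\log p)$.*

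*Remark* 1: The hypotheses of MOK imply (4). They assume the same lower bound on $n$, the additional bound $n\ge Ld^3\log p$, and

$$\lambda\le\frac{t(1-t^2)}{6\sqrt d\,(1+(d-1)t^2)}. \tag{6}$$

By (3) and the addition formula, $\cosh(d\theta_0)\le\frac{5+4t}{3}\cosh\theta_0$. By Cauchy–Schwarz, $(5+4t)^2\le33(1+2t^2)$. Therefore

$$\gamma\ge\frac{3(1-t^2)}{11(1+2t^2)},$$

and the right side of (6) is at most $\frac{11}{18\sqrt3}t\gamma<\frac25t\gamma$.

The same bound shows that $\lambda=t/20$ is always allowed. So an absolute constant times $t^{-2}\log p$ samples suffice, which is of order $d^2\log p$ when $t$ is of order $1/d$.

*Remark* 2: MOK's computations assume a unique path between any two nodes. Part (a) is the theorem under that assumption, for all $(n,p,d)$. Part (b) is the theorem for actual RR graphs. For fixed $d$ and $\theta_0$, the excluded fraction tends to zero whenever $n=O(p)$, which contains MOK's regime $n\ll p$.

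The qualification in (b) cannot be omitted. Appendix D shows that the conclusion fails for some regular graphs when $n\ll p$, and can fail for almost all of them when $n$ is unrestricted.

For arbitrary couplings, let $Q=\mathbb E[X_{V\setminus r}X_{V\setminus r}^\top]$. MOK assume at every node

$$\text{(C1)}\quad\Lambda_{\min}(Q_{SS})\ge C_{\min}>0,\qquad\text{(C2)}\quad\max_{u\notin S\cup\{r\}}\|Q_{uS}Q_{SS}^{-1}\|_1\le1-\alpha,$$

where $\alpha\in(0,1]$. With $t_v=\tanh\theta^*_{rv}$, their rescaled couplings are

$$\tilde\theta_{rv}=\frac{s\,t_v}{1-t_v^2},\qquad s=\Big(1+\sum_{w\in S}\frac{t_w^2}{1-t_w^2}\Big)^{-1}.$$

**Theorem 2** (forests, arbitrary couplings). *Let $G$ be a forest satisfying (C1) and (C2), and let $c>0$. There is $L=L(c,C_{\min})$ such that, if*

$$\lambda\ge\frac{4\sqrt{c+1}\,(2-\alpha)}{\alpha}\sqrt{\frac{\log p}n},\qquad n\ge Ld^2\log p,$$

*then with probability at least $1-2p^{-c}$ the following hold at every node $r$.*

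*(a) The minimizer of (2) is unique.*

*(b) It vanishes outside $S$. It has the correct signs on $S$ provided that $\min_{v\in S}|\tilde\theta_{rv}|\ge6\lambda\sqrt d/C_{\min}$.*

## 4 Proof of the main results

We prove Theorem 1 here. Theorem 2, which is not needed for it, is proved in Appendix C.

### 4.1 Some key results

Fix $r$. For $T\subseteq S$, let $b^T$ minimize $\Phi$ among vectors supported on $T$, chosen as a function of the samples of $(X_r,X_T)$. Let $R_T=X_r-b^T\cdot X_T$ be its residual. Comparison with $b=0$ and the optimality conditions give

$$\|R_T\|\le1,\qquad|\langle X_w,R_T\rangle|\le\lambda,\qquad b^T_w\langle X_w,R_T\rangle=\lambda|b^T_w|\qquad(w\in T). \tag{7}$$

The next two lemmas hold for arbitrary couplings.

**Lemma 4.** *If $|\langle X_u,R_S\rangle|<\lambda$ for all $u\notin S\cup\{r\}$, then every minimizer $b$ of $\Phi$ vanishes outside $S$. If moreover $\langle X_v,R_{S\setminus v}\rangle>\lambda$ for some $v\in S$, then $b_v>0$.*

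*Proof.* Convexity of the square loss and (7) give

$$\Phi(b)\ge\Phi(b^T)+\sum_{u\notin T\cup\{r\}}\big(\lambda|b_u|-b_u\langle X_u,R_T\rangle\big).$$

Taking $T=S$ proves the first claim. Now take $T=S\setminus v$. If $b_v\le0$, the sum is nonnegative, so $b^T$ is also a global minimizer. This forces $|\langle X_v,R_T\rangle|\le\lambda$, a contradiction. ∎

**Lemma 5.** *Let $U\subseteq V$ and $u\notin U$. Let $W\in\mathbb R^n$ be determined by the samples of $X_U$, with $\|W\|\le1$. Then for all $\varepsilon>0$,*

$$\mathbb P\big(|\langle X_u-\mathbb E[X_u\mid X_U],W\rangle|\ge\varepsilon\big)\le2e^{-n\varepsilon^2/2}.$$

*Proof.* Given the samples of $X_U$, the summands are independent and centered, and the $i$-th lies in an interval of length $2|W_i|/n$. Apply Hoeffding's inequality. ∎

### 4.2 Proof of Theorem 1

**Proposition 1.** *If (4) and $\mathrm L(\eta,M)$ hold with $\eta\le\lambda/1000$ and $2M\le p^{1/10}$, then (5) holds.*

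*Proof.* Let $h=\mathbb E[X_r\mid X_S]=\tanh(\theta_0\sum_{v\in S}X_v)$. Consider the event that, for every $r$,

$$|\langle X_r-h,X_v\rangle|<0.4\lambda\quad(v\in S),\qquad|\langle X_u-f_u,R_{S\setminus u}\rangle|<0.4\lambda\quad(u\ne r), \tag{8}$$

and that for exceptional $u$ the second quantity is below $0.19q\lambda$. By (4), $\log p\le q^2\lambda^2n/64$. So by Lemma 5 the event fails with probability at most

$$4p^2e^{-0.08\lambda^2n}+2Mp\,e^{-0.018q^2\lambda^2n}\le e^{-0.0175\lambda^2n}+e^{-0.0008q^2\lambda^2n}\le2e^{-c\lambda^2n}.$$

Here we used $4p^2\le p^4$, $2Mp\le p^{1.1}$ and $q>1/3$. On this event we check the two hypotheses of Lemma 4.

*Non-neighbors.* By (L1) and (7), $|\langle f_u,R_S\rangle|\le\|a^u\|_1\lambda+\eta$. If $u$ is not exceptional, then

$$|\langle X_u,R_S\rangle|\le0.5\lambda+\eta+0.4\lambda<\lambda .$$

If $u$ is exceptional, then (3) and $\lambda<1$ give

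$$|\langle X_u,R_S\rangle|\le(1-0.2q+\eta)\lambda+\eta+0.19q\lambda\le(1-0.01q+0.002)\lambda<\lambda .$$

*Neighbors.* Let $v\in S$, $T=S\setminus v$ and $Z=X_r-h$. From $\|R_T-Z\|^2\ge0$ and (8),

$$\|R_T\|^2\ge2\langle Z,R_T\rangle-\|Z\|^2\ge2\langle Z,X_r\rangle-\|Z\|^2-\lambda\|b^T\|_1=1-\|h\|^2-\lambda\|b^T\|_1 .$$

Together with (7), this yields

$$\langle X_r,R_T\rangle=\|R_T\|^2+\lambda\|b^T\|_1\ge1-\|h\|^2\ge\gamma .$$

Finally, (L2), (7), (8) and (4) give

$$\langle X_v,R_T\rangle\ge0.8\,t\gamma-0.4\lambda-\eta-0.4\lambda\ge1.2\lambda-\eta>\lambda .\qquad∎$$

Part (a) of Theorem 1 now follows from Lemma 1.

For part (b), let $K_0$ be the constant of Lemma 2. By Lemma 3 and Markov's inequality, $K_0\delta(G)\le\lambda/1000$ for all but a fraction $K/(p\lambda^2)$ of the graphs. Proposition 1 applies to these graphs once $p\ge(2K_0)^{10}$. For smaller $p$, enlarge $K$ so that $K/(p\lambda^2)\ge1$. ∎

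## 5 Conclusion

Lasso succeeds on these Ising models because each candidate spin has a nearly linear conditional mean given the response and the other true neighbors. The response itself need not be linear in its neighbors. This observation reduces consistency to a scalar concentration bound, and it tolerates the short cycles of RR graphs.

Our treatment of cycles uses ferromagnetic correlation inequalities and the summability of path weights. Couplings of mixed sign on graphs with cycles, and the ferromagnetic phase, are left for future work.

## Appendix A: Proof of Lemma 2

Fix $r$ and write $\delta=\delta(G)$. We may assume that $\delta$ is below a small constant depending on $d$ and $\theta_0$. Otherwise take $a_0=t$, set all the vectors $a^u,a^v$ to zero, and enlarge $K$.

Let $\mathbb P^-$ and $\mathbb E^-$ refer to the Ising model on $G-r$. Put $g_{yz}=\mathbb E^-[X_yX_z]$ and $X^A=\prod_{y\in A}X_y$. Moments with $|A|$ odd vanish by symmetry. We use two classical facts about zero-field ferromagnets.

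First, all $g_{yz}$ are nonnegative, and for $|A|$ even,

$$\max_\pi\prod_{\{y,z\}\in\pi}g_{yz}\le\mathbb E^-[X^A]\le\sum_\pi\prod_{\{y,z\}\in\pi}g_{yz}, \tag{9}$$

where $\pi$ ranges over the pairings of $A$. Nonnegativity and the lower bound are Griffiths' inequalities (Kelly and Sherman, 1968). The upper bound is the Gaussian inequality (Newman, 1975).

Second, $g_{yz}\le\sum_\omega t^{|\omega|}$, where $\omega$ ranges over self-avoiding paths from $y$ to $z$ in $G-r$ (Fisher, 1967). The total weight of all self-avoiding paths starting at a given node is at most

$$\chi=1+\sum_{\ell\ge1}d(d-1)^{\ell-1}t^\ell<\infty .$$

Label $S=\{1,\dots,d\}$ so that the omitted shortest cycle, if there is one, leaves $r$ through $1$ and $2$. Call every pair in $S$ other than $\{1,2\}$ *light*. A path in $G-r$ between two nodes of $S$ closes to a cycle through $r$. Hence $g_{jk}\le\delta/t^2$ for light pairs, and $g_{12}\le t+\delta/t^2$. Put $\kappa=\min(g_{12},t)$, so that $\kappa=g_{12}+O(\delta)$.

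In (9), any pairing that contains a light pair contributes $O(\delta)$. Expanding $2^d\mathbf 1\{X_S=x\}=\sum_{A\subseteq S}x^AX^A$ therefore gives

$$2^d\,\mathbb P^-(X_S=x)=1+\kappa x_1x_2+O(\delta), \tag{10}$$

and, for $u\notin S\cup\{r\}$,

$$2^d\,\mathbb E^-[X_u\mathbf 1\{X_S=x\}]=g_{u1}x_1+g_{u2}x_2+(1+\kappa x_1x_2)\sum_{k\ge3}g_{uk}x_k+O(\delta). \tag{11}$$

Indeed, for $|A|\ge3$ the only pairings of $A\cup\{u\}$ without a light pair have the form $\{1,2\},\{u,k\}$.

*Proof of (L1).* By the Markov property, $f_u$ is the ratio of (11) to (10). Since $1+\kappa x_1x_2\ge1/2$ and its reciprocal is $(1-\kappa x_1x_2)/(1-\kappa^2)$,

$$f_u=\frac{(g_{u1}-\kappa g_{u2})X_1+(g_{u2}-\kappa g_{u1})X_2}{1-\kappa^2}+\sum_{k\ge3}g_{uk}X_k+O(\delta).$$

Let $a^u$ be this vector of coefficients. The function $f_u$ is a conditional mean of $\tanh(\theta_0\sum_{y\sim u}X_y)$, so

$$\|a^u\|_1=\max_x|a^u\cdot x|\le\tanh(d\theta_0)+O(\delta).$$

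Also $\|a^u\|_1\le2\sum_kg_{uk}$, whence $\sum_u\|a^u\|_1\le2d\chi$. So at most $4d\chi$ nodes are exceptional.

*Proof of (L2).* The law of $(X_r,X_S)$ is proportional to (10) times $\prod_k(1+tx_rx_k)$. Thus $f_v=tX_r+O(\delta)$ for $v\ge3$, while

$$f_1=\frac{tX_r+\kappa X_2}{1+t\kappa X_rX_2}+O(\delta)=\frac{t(1-\kappa^2)X_r+\kappa(1-t^2)X_2}{1-t^2\kappa^2}+O(\delta), \tag{12}$$

and symmetrically for $f_2$. On $0\le\kappa\le t$, the coefficient of $X_r$ decreases and that of $X_2$ increases from zero. At $\kappa=t$ both equal $t/(1+t^2)$, which lies between $4t/5$ and $2/5$. ∎

## Appendix B: Proof of Lemma 3

Let $w_r$ be the sum of $t^{|C|}$ over all cycles through $r$. Summing over ordered pairs of distinct cycles through $r$,

$$\sum_{C\ne C'}t^{|C|+|C'|}=\sum_Ct^{|C|}\big(w_r-t^{|C|}\big)\ge w_r\delta_r\ge\delta_r^2 .$$

Given such a pair, take an edge of $C'$ outside $C$ and extend it along $C'$ in both directions until it meets $C$. This gives an *ear* $\Gamma$ of $C$, whose two ends may coincide. Orient it. The rest of $C'$ is a self-avoiding path from the last node of $\Gamma$, and such paths have total weight at most $\chi$. There are $|C|$ choices of $r$ on $C$, so

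$$\delta(G)^2\le\sum_r\delta_r^2\le\chi\sum_{(C,\Gamma)}|C|\,t^{|C|+|\Gamma|}. \tag{13}$$

We bound the expectation of the right side in the configuration model, which matches $dp$ half-edges uniformly at random. For fixed $d$, this model is simple with probability bounded away from zero, and conditionally on being simple it is an RR graph (Bollobás, 1980). Passing to it therefore costs only a constant factor.

A pair $(C,\Gamma)$ with $m$ edges has $m-1$ nodes, so $m\le p+1$. Traverse it by starting at the first node of $\Gamma$, going round $C$, and then following $\Gamma$. The traversal is specified by its starting node, the length $|C|$, and the half-edge by which each step leaves. There are at most $p\,m\,d(d-1)^{m-1}$ specifications.

Fix a specification and reveal the matching along it. Each step must use a new half-edge, whose partner is uniform among at least $dp-2m+1\ge p-1$ candidates. Step $|C|$ must return to the start, which has conditional probability at most $d/(p-1)$. Step $m$ must hit $C$, which has conditional probability at most $dm/(p-1)$. So the expectation of the right side of (13) is at most

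$$\frac{\chi d^3p}{(p-1)^2}\sum_{m\ge1}m^3(d-1)^{m-1}t^m=O(1/p),$$

because $(d-1)t<1$. ∎

## Appendix C: Proof of Theorem 2

Fix $r$. As in Lemma 1, $f_u=a^u\cdot X_S$ exactly for $u\notin S\cup\{r\}$, now with a product of edge means as the coefficient. Hence $Q_{uS}Q_{SS}^{-1}=(a^u)^\top$, and (C2) says that $\|a^u\|_1\le1-\alpha$.

Write $\tilde\theta=(\tilde\theta_{rv})_{v\in S}$ and $Z=X_r-\tilde\theta\cdot X_S$. For distinct $v,w\in S$ we have $\mathbb E[X_vX_r]=t_v$ and $\mathbb E[X_vX_w]=t_vt_w$. Therefore

$$\mathbb E[X_vZ]=t_v\Big(1-\sum_{w\in S}t_w\tilde\theta_{rw}\Big)-(1-t_v^2)\tilde\theta_{rv}=t_vs-st_v=0 .$$

It follows that $\mathbb EZ^2+\tilde\theta^\top Q_{SS}\tilde\theta=1$. So $\mathbb EZ^2\le1$, and (C1) gives $|Z|\le B:=1+\sqrt{d/C_{\min}}$.

Put $\lambda_0=4\sqrt{(c+1)\log p/n}$, so that $\lambda_0\le\alpha\lambda$. Choose $L\ge32(c+1)/C_{\min}^2$ large enough that $B\lambda_0\le3$. Consider the bounds

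$$|\langle X_u-f_u,R_S\rangle|<\lambda_0,\qquad|\langle X_v,Z\rangle|\le\lambda_0,\qquad|\langle X_y,X_z\rangle-\mathbb E[X_yX_z]|\le\frac{C_{\min}}{2d}$$

for all $r$, all $u\notin S\cup\{r\}$, all $v\in S$ and all pairs $y,z$. Each fails with probability at most $2p^{-4(c+1)}$, by Lemma 5, Bernstein's inequality and Hoeffding's inequality respectively. There are at most $2p^2$ of them, so all hold with probability at least $1-2p^{-c}$.

On this event, $|\langle X_u,R_S\rangle|<(1-\alpha)\lambda+\lambda_0\le\lambda$. By Lemma 4, every minimizer is supported on $S$. The Gram matrix $\hat Q=(\langle X_v,X_w\rangle)_{v,w\in S}$ has smallest eigenvalue at least $C_{\min}/2$, so $b^S$ is the unique minimizer.

The entries of $\hat Q(b^S-\tilde\theta)$ are $\langle X_v,Z-R_S\rangle$, each at most $2\lambda$ in absolute value. Hence $\|b^S-\tilde\theta\|_2\le4\lambda\sqrt d/C_{\min}$. Since $\tilde\theta_{rv}$ has the sign of $\theta^*_{rv}$, claim (b) follows. ∎

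## Appendix D: Examples for Remark 2

These examples are not used in the proofs. Both satisfy (4), (6) and $n\ge Ld^3\log p$ in the limits considered.

**Some regular graphs must be excluded.** Let $d=3$, let $G$ have a component $K_{3,3}$, and take $n=\lfloor\sqrt p\rfloor$ and $\lambda=p^{-1/8}$ with $p\to\infty$. Let $r$ and $u$ lie on the same side of this component.

Given $X_S$, the spins $X_r$ and $X_u$ are independent with the same mean $h$. This mean is not linear in $X_S$, since $\tanh3\theta_0\ne3\tanh\theta_0$. If $\beta\cdot X_S$ is its best linear approximation, then in probability

$$b^S\to\beta,\qquad\langle X_u,R_S\rangle\to\mathbb E(h-\beta\cdot X_S)^2>0 .$$

A minimizer supported on $S$ would require $|\langle X_u,R_S\rangle|\le\lambda\to0$. So recovery fails with probability tending to one.

**The sample size cannot be unrestricted.** Let $d=16$. By Friedman (2008), with probability tending to one the second adjacency eigenvalue of an RR graph is at most $2\sqrt{15}+0.1<7.9$. Then each node set $A$ has at least $8.1|A|(p-|A|)/p$ boundary edges. For large $p$ this exceeds $16$ whenever $2\le|A|\le p-2$. Fix such a graph and a node $r$.

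Population least squares minimizes $\mathbb E(y\cdot X)^2$ subject to $y_r=1$. For the moment let $\theta_0\to\infty$, and put $w=e^{-32\theta_0}$ and $\sigma=\sum_uy_u$. Up to normalization, the objective is

$$\sigma^2+w\sum_u(\sigma-2y_u)^2+(\text{squares of linear forms with weights }o(w)).$$

Let $y^*_r=1$ and $y^*_u=-1/(p-1)$ for $u\ne r$. Comparison with $y^*$ shows that the minimizer has $\sigma\to0$ and $\limsup\|y\|_2\le\|y^*\|_2$. Since $y^*$ is the unique shortest vector with $y_r=1$ and $\sigma=0$, we get $y\to y^*$.

The least-squares coefficients are rational functions of $t$ over $\mathbb Q$, and we have just seen that none is identically zero. So all of them are nonzero at any transcendental $t\in(0,1/15)$. For such a $t$, take $\lambda=n^{-1/4}$ and let $n\to\infty$ on the fixed graph. Lasso converges almost surely to these coefficients, and so eventually returns the complete graph.
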